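\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}
\usepackage{times}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A unit-by-unit proof of the minimax theorem for unbiased estimation with bounded outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the minimax results of \citet{AronowLopatto2026} for design-unbiased estimation of a total $\sum_{i=1}^N y_i$ with $y_i\in[a_i,b_i]$. They showed that, under inclusion probabilities $\pi_i>0$, every unbiased estimator has worst-case variance at least $\sum_i (b_i-a_i)^2(1-\pi_i)/(4\pi_i)$, and that equality is possible exactly for pairwise independent designs. We build an unfavorable population one unit at a time, choosing for each unit the endpoint that makes a single covariance nonnegative. The result is one identity, from which both the lower bound and the necessity of pairwise independence can be read off. The proof uses only the formula for the variance of a sum and the expansion of a square. The minimax strategy for a given expected sample size follows by a one-variable minimization.
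\end{abstract}

\section{Introduction}

Let $y=(y_1,\dots,y_N)$ be a finite population in which each $y_i$ lies in a known interval $[a_i,b_i]$. A random set $S$ of units is drawn from a known design, and the total $T(y)=\sum_{i=1}^N y_i$ is to be estimated without bias from the values observed on $S$. The question is how small the worst-case variance can be made.

For intervals of the form $[0,b_i]$, \citet{Gabler1990} found a minimax strategy among those using unbiased inhomogeneous linear estimators. \citet{AronowLopatto2026} treated arbitrary intervals and all unbiased estimators. They proved a lower bound for each design, showed that it can be attained exactly when the inclusion indicators are pairwise independent, and deduced the best strategy for a given expected sample size. Since then, \citet[Theorem~4.1.2]{KarwaAiroldi2026} have obtained a version of the lower bound for disjoint blocks of potential outcomes in experiments. For a class of affine estimators of treatment effects, \citet[Proposition~1]{Hull2026} has given an analogous bound and equality condition.

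All of these 2026 lower bounds come from averaging the risk over a prior. In sampling, that method goes back at least to \citet{GodambeJoshi1965}. Their inequality says that if the outcomes are drawn independently with variances $\sigma_i^2$, then the expected design variance of an unbiased estimator is at least $\sum_i\sigma_i^2(1-\pi_i)/\pi_i$, where $\pi_i$ is the inclusion probability of unit $i$. Making each outcome uniform on its two endpoints gives the Aronow--Lopatto lower bound. However, the smallest average risk under this prior is the same for all designs with the same $\pi_i$. The necessity of pairwise independence therefore takes a second argument.

In this note we reprove the three main theorems of Aronow and Lopatto in full generality, using none of the results above. The lower bound (Theorem~\ref{thm:lower}) and the necessity of pairwise independence (Theorem~\ref{thm:sharpness}) come from a single construction. The design result (Theorem~\ref{thm:design}) then follows in a few lines.

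The ingredients have precedents. Choosing signs successively to control cross terms is a standard device in vector balancing, closely related to the method of conditional expectations \citep{AlonSpencer2016}. Comparing two populations that differ only in possibly unobserved values is also familiar, and is the starting point of \citet{KarwaAiroldi2026}. \citet{Ramakrishnan1973} used induction on the population size for a different purpose, to prove that the Horvitz--Thompson estimator is admissible. Our proof of Theorem~\ref{thm:design} condenses the usual Lagrange multiplier argument, which Aronow and Lopatto also use. What we believe to be new is the use of successive sign choices to prove Theorems~\ref{thm:lower} and~\ref{thm:sharpness} together.

\section{Setup and notation}

We keep the notation of \citet{AronowLopatto2026}. Given real numbers $a_i<b_i$, put
\[
  \Theta=\prod_{i=1}^N[a_i,b_i],\qquad
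  m_i=\frac{a_i+b_i}{2},\qquad
  r_i=\frac{b_i-a_i}{2}>0.
\]
A vertex of $\Theta$ is a point $v$ with $v_i\in\{a_i,b_i\}$ for all $i$.

A design $p$ is the law of a random set $S\subseteq\{1,\dots,N\}$. Every expectation, variance and covariance in the proofs is taken over $S$ alone, and so is a finite sum. Set
\[
  I_i=\mathbf 1(i\in S),\qquad
  \pi_i=\E[I_i],\qquad
  \Delta_{ij}=\Cov(I_i,I_j).
\]
Throughout, designs are required to have $\pi_i>0$ for all $i$. The indicators $I_i$ and $I_j$ are independent exactly when $\Delta_{ij}=0$.

An estimator $\delta$ assigns to each set $s$ a real function $\delta_s$ of $y_s=(y_i)_{i\in s}$. It is unbiased if $\E[\delta_S(y_S)]=T(y)$ at every $y\in\Theta$, and its risk is then a variance:
\[
  R(\delta,p;y)=\E\big[(\delta_S(y_S)-T(y))^2\big]=\Var\big(\delta_S(y_S)\big).
\]
Finally, let
\[
  D_\pi=\sum_{i=1}^N r_i^2\,\frac{1-\pi_i}{\pi_i},
  \qquad
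  \widehat T=\sum_{i=1}^N m_i+\sum_{i=1}^N\frac{I_i}{\pi_i}(y_i-m_i).
\]
The estimator $\widehat T$ is the midpoint-differenced Horvitz--Thompson estimator \citep{HorvitzThompson1952,CasselSarndalWretman1976}. It is unbiased because $\E[I_i]=\pi_i$.

\section{Main results}

The following are Theorems~1--3 of \citet{AronowLopatto2026}. They are proved in Section~\ref{s:proofs}. The first applies to every design.

\begin{theorem}\label{thm:lower}
If $\delta$ is unbiased under the design $p$, then
\[
  \sup_{y\in\Theta}R(\delta,p;y)\ge D_\pi .
\]
\end{theorem}

The second identifies the designs for which equality is possible.

\begin{theorem}\label{thm:sharpness}
For any design $p$, these three conditions are equivalent:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\sup_{y\in\Theta}R(\delta,p;y)=D_\pi$ for some unbiased $\delta$;
\item $\sup_{y\in\Theta}R(\widehat T,p;y)=D_\pi$;
\item $\Delta_{ij}=0$ whenever $i\ne j$.
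\end{enumerate}
\end{theorem}

In the third, the design is optimized along with the estimator.

\begin{theorem}\label{thm:design}
Let $0<n<N$. There is a $c>0$ for which the numbers $\pi_i^*=\min(1,cr_i)$ sum to $n$, and
\[
  V_n:=\min\Big\{D_\pi:\ \pi\in(0,1]^N,\ \sum_{i=1}^N\pi_i\le n\Big\}=D_{\pi^*}.
\]
Moreover,
\[
  \inf_{p,\delta}\ \sup_{y\in\Theta}R(\delta,p;y)=V_n,
\]
where $p$ ranges over designs with $\E[|S|]\le n$ and $\delta$ over estimators unbiased under $p$. Independent sampling with probabilities $\pi_i^*$, combined with $\widehat T$, achieves the infimum.
\end{theorem}

\section{Discussion}

The proof rests on one observation. If $y_k$ moves from $a_k$ to $b_k$, an unbiased estimate must move by $2r_k$ on average, yet it cannot move at all unless unit $k$ is sampled. Half of this change therefore has variance at least $r_k^2(1-\pi_k)/\pi_k$, which is the $k$th term of $D_\pi$. We choose the endpoint for unit $k$ so that this variance is not cancelled by the units already treated.

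For comparison, Aronow and Lopatto prove Theorem~\ref{thm:lower} by applying Bessel's inequality under the joint law of the sample and a random vertex. The usual proof of the Godambe--Joshi inequality is shorter: it checks that $\delta-\widehat T$ is orthogonal to $\widehat T-T$ under that joint law. For Theorem~\ref{thm:lower} alone it is about as long as ours, although it needs the optimal estimator in advance.

Both of those arguments average away the covariances on which Theorem~\ref{thm:sharpness} depends. To recover them, Aronow and Lopatto take four further steps. They show that an estimator attaining the bound equals $\widehat T$ at every vertex, deduce that the risk of $\widehat T$ is constant on the vertices, expand that risk for a general design, and extract its coefficients using the orthogonality of Walsh functions. None of these steps is needed here. We average estimates over faces of $\Theta$, but evaluate the risk at only one vertex. The covariances then survive, in absolute value, in the same identity \eqref{e:main} that proves the bound.

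\section{Proofs}\label{s:proofs}

We start by constructing the unfavorable population.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We choose endpoints $y_1,\dots,y_N$ in turn. Once $y_1,\dots,y_k$ are chosen, let $X_k$ be the arithmetic mean of the random variables $\delta_S(v_S)$ over all vertices $v$ that begin with $y_1,\dots,y_k$. Thus $X_0$ is the mean over all vertices, and $X_N=\delta_S(y_S)$.

Suppose $y_1,\dots,y_{k-1}$ are chosen. The vertices that begin with these values fall into pairs $v^+,v^-$ differing only in that $v_k^+=b_k$ and $v_k^-=a_k$. Let $W_k$ be the arithmetic mean, over these pairs, of the half-differences
\[
  \tfrac12\big(\delta_S(v_S^+)-\delta_S(v_S^-)\big).
\]
Each half-difference vanishes when $k\notin S$, and has expectation $r_k$ by unbiasedness. Hence $\E[I_kW_k]=\E[W_k]=r_k$, and expanding the square gives
\begin{equation}\label{e:unit}
  \E\Big[\Big(W_k-\frac{r_kI_k}{\pi_k}\Big)^2\Big]
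  =\E[W_k^2]-\frac{r_k^2}{\pi_k}
  =\Var(W_k)-r_k^2\,\frac{1-\pi_k}{\pi_k}.
\end{equation}

Choosing $y_k=b_k$ makes $X_k=X_{k-1}+W_k$, and choosing $y_k=a_k$ makes $X_k=X_{k-1}-W_k$. Take $b_k$ if $\Cov(X_{k-1},W_k)\ge0$, and $a_k$ otherwise. This choice does not depend on the realized sample, and it gives
\[
  \Var(X_k)=\Var(X_{k-1})+\Var(W_k)+2\,\big|\Cov(X_{k-1},W_k)\big|.
\]
Sum over $k$ and use \eqref{e:unit}. Since $\Var(X_N)=R(\delta,p;y)$, the resulting vertex $y$ satisfies
\begin{equation}\label{e:main}
\begin{split}
  R(\delta,p;y)-D_\pi
  =\Var(X_0)
  &+\sum_{k=1}^N\E\Big[\Big(W_k-\frac{r_kI_k}{\pi_k}\Big)^2\Big]\\
  &+2\sum_{k=1}^N\big|\Cov(X_{k-1},W_k)\big|.
\end{split}
\end{equation}
Every term on the right is nonnegative.
\end{proof}

The equality case needs only the first two steps of this construction.

\begin{proof}[Proof of Theorem~\ref{thm:sharpness}]
Assume (i), and take two distinct units. Since the labelling is arbitrary, we may call them $1$ and $2$. By (i), every term on the right of \eqref{e:main} is zero. In particular, almost surely $X_0$ is constant and $W_k=r_kI_k/\pi_k$. As $X_1=X_0\pm W_1$,
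\[
  0=\big|\Cov(X_1,W_2)\big|=\big|\Cov(W_1,W_2)\big|
  =\frac{r_1r_2}{\pi_1\pi_2}\,|\Delta_{12}|.
\]
This gives (iii).

Under (iii), the summands of $\widehat T$ are uncorrelated, so
\[
  R(\widehat T,p;y)=\sum_{i=1}^N(y_i-m_i)^2\,\frac{1-\pi_i}{\pi_i}.
\]
The maximum over $\Theta$ is $D_\pi$, which is (ii). Taking $\delta=\widehat T$ shows that (ii) implies (i).
\end{proof}

It remains to optimize the inclusion probabilities.

\begin{proof}[Proof of Theorem~\ref{thm:design}]
The continuous function $c\mapsto\sum_i\min(1,cr_i)$ equals $0$ at $c=0$ and $N$ for large $c$, so it equals $n$ at some $c>0$. For $x>0$, the derivative of $r_i^2/x+x/c^2$ has the sign of $x-cr_i$. The minimum of this function on $(0,1]$ is therefore at $\pi_i^*$. Summing over $i$, we find that every $\pi\in(0,1]^N$ with $\sum_i\pi_i\le n$ satisfies
\[
  D_\pi-D_{\pi^*}
  =\sum_{i=1}^N\Big(\frac{r_i^2}{\pi_i}-\frac{r_i^2}{\pi_i^*}\Big)
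  \ge\frac1{c^2}\sum_{i=1}^N(\pi_i^*-\pi_i)\ge0.
\]
Thus $V_n=D_{\pi^*}$. Since $\E[|S|]=\sum_i\pi_i$, Theorem~\ref{thm:lower} shows that every permitted pair $(p,\delta)$ has worst-case risk at least $V_n$. Independent sampling with probabilities $\pi_i^*$ is permitted, and by Theorem~\ref{thm:sharpness} it gives $\widehat T$ worst-case risk $D_{\pi^*}=V_n$.
\end{proof}

\end{document}
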